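# Appropriateness of Performance Indices for Imbalanced Data Classification: A Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Mullick, Datta, Dhekane and Das determined which of five multi-class performance indices are unaffected by the class ratio of the test set and by the number of classes. We replace such case-by-case verification with characterization theorems. On confusion matrices with positive entries, an arbitrary function of the one-versus-all counts is invariant to the class ratio if and only if it depends on the class-specific accuracies alone. We then take sampling into account. For two classes, every monotone invariant index which gives all random guessers the same expected score is an affine function of the Average Class-Specific Accuracy (ACSA). No linearity, symmetry or continuity is assumed. For any number of classes, the same holds for functions of the accuracies, for continuous one-versus-all indices, and for continuous macro averages of row-normalized counts. Counterexamples show that some structural restriction is unavoidable beyond two classes. The main tool is a rigidity property of the Bernstein polynomials of monotone functions.

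## 1. Introduction

### 1.1. Overview

A performance index compresses the confusion matrix of a classifier into one number. Under class imbalance, this number may reflect the test set as much as the classifier. Mullick *et al.* [1] distinguish two such effects. Type 1 distortion is a dependence on the class proportions of the test set. Type 2 distortion is a dependence of the range of the index on the number $C$ of classes.

Their main result [1, Theorem 3] examines GMean, ACSA (also called balanced accuracy), AUROC-OVO, AUROC-OVA and AURPC-OVA, where OVO and OVA stand for one-versus-one and one-versus-all. Only the first two avoid both distortions. A modified index, mAURPC-OVA, avoids them as well [1, Theorem 4]. This leaves open which other indices qualify, and whether the qualifying ones are equally reliable.

### 1.2. Background

Invariance to the class ratio appears in the taxonomy of Sokolova and Lapalme [2]. Sebastiani [3] and Opitz [4] gave lists of axioms which ACSA, or a rescaling of it, satisfies. Opitz also observed that any index becomes invariant once the classes are normalized to equal size. For two classes, the invariant indices are exactly the functions of recall and specificity. This fact is part of Prati's framework, reviewed in [5], which also gives a sufficient condition for the invariance of a multi-class macro average.

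A second line of work asks that all random guessers receive the same expected score. Gandin and Murphy [6] showed that, among two-class scores defined by a symmetric scoring matrix, this singles out the Peirce score, a rescaling of ACSA. Their scores are linear by assumption, and Hogan *et al.* [7] showed that nonlinear scores with a constant baseline exist.

The work closest to ours is that of Gösgens *et al.* [8]. They prove that ACSA is monotone and has a constant baseline. Under smoothness assumptions, they also show that a two-class index with their list of properties is affine in the true positive count when the margins are fixed. That list includes symmetry between true and predicted labels, which excludes ACSA. Recently, Piérard *et al.* [9] determined which members of a family of linear-fractional scores treat all uninformative classifiers equally, at the population level and for fixed priors.

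To our knowledge, uniqueness of ACSA has not been derived from invariance, monotonicity and a constant baseline alone, even for two classes.

### 1.3. Motivation

The analysis in [1] assumes that a classifier has exactly the same class-wise rates on every test set. On a sampled test set these rates fluctuate, and Type 1 distortion can return.

**Example 1.** Let a two-class classifier predict by tossing a fair coin. Its expected GMean is $1/4$ with one test point per class and $(3+2\sqrt2)/16\approx0.36$ with two. It tends to $1/2$ when both classes grow, but to $\sqrt2/4\approx 0.35$ when one class grows and the other keeps a single point. Its expected ACSA is always $1/2$.

It is therefore natural to ask which indices remain undistorted under sampling. We find that examining random guessers is enough to answer this question for all classifiers.

### 1.4. Contribution

Table 1 places our results in context.

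**Table 1.** Comparison with earlier results.

| Topic | Earlier work | This article |
|---|---|---|
| Invariance of OVA indices | Five indices [1]; a sufficient condition [5] | Exact criterion (Theorem 2) |
| Repair by normalizing the rows | Restores invariance [1, 4] | For $C\ge4$, a monotone repaired macro average uses only the accuracies on positive matrices (Theorem 3) |
| Constant baseline, two classes | Linear [6] or smooth symmetric [8] indices | All monotone invariant indices (Theorem 1) |
| Multi-class ACSA | Has the desired properties [1, 4, 8] | Is the only such index in three families (Theorem 4), but not in general (Theorem 5) |
| Sampling fluctuations | Assumed absent [1]; shown to bias indices [10] | Undistorted indices in these families determined (Theorem 4) |

Section 2 states the conditions. Sections 3 and 4 treat two-class and multi-class indices, with Theorem 4 as the main result. Section 5 discusses applicability, and Section 6 concludes.

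## 2. Desirable Properties for Performance Indices

**Definition 1.** A confusion matrix $M=[m_{ij}]_{C\times C}$, $C\ge2$, records the number $m_{ij}$ of test points of class $i$ predicted as $j$. Its row sums $n_i$ are positive, its column sums are $k_i$, and its total is $n$. It is *positive* if all its entries are. Its *rate matrix* $R$ has entries $r_{ij}=m_{ij}/n_i$, and the $r_{ii}$ are the *accuracies*. An *index* is a real function $f$ of $M$. It is *continuous* if $f(M')\to f(M)$ whenever $M'/n'\to M/n$. ACSA is the index $\alpha=\frac1C\sum_i r_{ii}$.

The first two conditions are those of [1].

**Condition 1.** There is a function $F$ on rational stochastic matrices such that $f(M)=F(R)$.

**Condition 2.** The lower and upper bounds of $f$ do not depend on $C$.

The next is the monotonicity of [4], a non-strict form of the strong monotonicity of [8].

**Condition M.** Adding a correctly classified point never decreases $f$, and adding a misclassified point never increases it.

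We now model sampling. A classifier is a stochastic matrix $[\theta_{ij}]$. Given the class sizes, the rows of $M$ are independent, and row $i$ is multinomial with $n_i$ trials and probabilities $(\theta_{ij})_j$. A *guesser* is a classifier whose rows all equal one probability vector $q$.

**Condition G.** There is an $n_0$ such that, for each guesser $q$, the expectation $\mathbb E f$ is the same for all class sizes $n_1,\dots,n_C\ge n_0$.

**Condition CB.** Condition G holds, and the common expectation does not depend on $q$.

Condition G excludes Type 1 distortion under sampling, but only for guessers and only on large test sets. Given its column sums, the output of a guesser is a uniformly random labelling. Hence the constant baseline property of [8], taken to include constant predictions, implies Condition CB.

The last condition is an alternative safeguard against Type 2 distortion.

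**Condition D.** The value of $f$ is unchanged by renaming the classes, and by replacing $M$ with a block diagonal matrix made of any number of copies of $M$.

Let $I$ be the identity matrix, $J$ the all-ones matrix, and $\mathbf e_j$ the $j$th unit vector.

**Lemma 1.** *Let $f$ satisfy Conditions 1 and M.*

1. *$f(J-I)\le f(M)\le f(I)$ for every $M$.*
2. *If $m_{jj}=0$, then replacing row $j$ by a row with the same support does not change $f$.*
3. *If $f=\Phi(r_{11},\dots,r_{CC})$, then $\Phi$ is non-decreasing in each variable.*

*Proof.* 1) Let $\Delta$ be the diagonal part of $M$ and $K$ the largest entry of $M$. Then
$$f(M)\le f(M+I)\le f(\Delta+I)=f(I),$$
$$f(M)\ge f(\Delta+K(J-I))\ge f(K(J-I))=f(J-I).$$

2) Let $u,u'$ be the two rows. A large multiple of $u$ is obtained from $u'$ by adding misclassified points. So the value with $u$ is at most the value with $u'$. The reverse inequality follows by symmetry.

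3) By Condition 1 we may take all $n_i\ge2$. Removing an error from row $i$ and then adding a correct point to it does not decrease $f$. Repeating this step connects any two values of $r_{ii}$ written over a common denominator. ∎

For such indices, Condition 2 therefore holds exactly when $f(J-I)$ and $f(I)$ are independent of $C$.

## 3. Analysis of the two-class indices

For a function $g$ on $\mathbb Q\cap[0,1]$, the Bernstein polynomial of degree $n$ is
$$B_ng(t)=\sum_{l=0}^n\binom nl t^l(1-t)^{n-l}g(l/n).$$

The proof of the next lemma follows a familiar strategy for functional equations, in which weak regularity is improved step by step to analyticity [11]. The difficulty here is that the equation is known only on a countable set.

**Lemma 2.** *Let $\pi_j$ be finitely many linearly independent real polynomials. Let each $g_j$ be a linear combination of monotone real functions on $\mathbb Q\cap[0,1]$. If $\sum_j\pi_j\,B_ng_j$ is the same polynomial for all sufficiently large $n$, then every $g_j$ is affine.*

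*Proof.* Choose $N\ge1$ at least as large as the degrees of the $\pi_j$ and of the common polynomial. Extend the $\pi_j$ to a basis of the polynomials of degree at most $N$, attaching the zero function to each new member. Since $B_n$ fixes constants, we may subtract constants from the $g_j$ to make the common polynomial zero. After a change of basis, it suffices to treat
$$\sum_{j=0}^Np_j\,B_ng_j=0,\qquad p_j(t)=t^j(1-t)^{N-j}. \tag{1}$$

Comparing coefficients of $t^k(1-t)^{n+N-k}$ gives, for all large $n$,
$$\sum_{j=0}^N\binom n{k-j}g_j\Big(\frac{k-j}n\Big)=0\qquad(0\le k\le n+N), \tag{2}$$
where terms with $k-j\notin[0,n]$ are omitted. Put
$$P_j(y,h)=\prod_{i=1}^j(y+ih)\prod_{i=1}^{N-j}(1-y+ih),$$
so that $P_j(y,0)=p_j(y)$. For $N\le k\le n$, multiplying (2) by $k!\,(n+N-k)!/(n!\,n^N)$ yields
$$Z(x,h):=\sum_{j=0}^NP_j(x-jh,h)\,g_j(x-jh)=0\quad\text{at }(x,h)=\Big(\frac kn,\frac1n\Big). \tag{3}$$

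*Step 1: continuity.* Extend $g_j$ to $[0,1]$ by taking left limits at irrational points. The extension has bounded variation.

Fix $x\in(0,1)$. There are infinitely many $n$ with $nx\notin\mathbb Z$. Along these, put $k=\lfloor nx\rfloor+\nu$ in (3), where $0\le\nu\le N+1$. In the limit,
$$\sum_{j<\nu}p_j(x)g_j(x+)+\sum_{j\ge\nu}p_j(x)g_j(x-)=0.$$
Since $p_j(x)>0$, comparing consecutive values of $\nu$ gives $g_j(x+)=g_j(x-)$.

If $x$ is rational, also take $nx\in\mathbb Z$ and $k=nx+j$. The limit is the same sum with $g_j(x)$ in place of $g_j(x\pm)$, so these values agree. Thus each $g_j$ is continuous on $(0,1)$.

*Step 2: smoothness.* A *test function* is a real $C^\infty$ function with compact support in $(0,1)$. Let $\chi(y)=\exp(-2\pi\mathrm i y)$. For integers $\omega$ write
$$\widehat u(\omega)=\int_0^1u(y)\chi(\omega y)\,dy,\qquad S_n[u](\omega)=\frac1n\sum_{l=0}^{n-1}u(l/n)\chi(\omega l/n).$$
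For $s\ge1$, let $\mathcal A_s$ consist of the real continuous functions $v$ of bounded variation on $(0,1)$ such that $\widehat{\psi v}(\omega)=O(|\omega|^{-s})$ for every test function $\psi$. For $s=1$ this decay is automatic.

For $v\in\mathcal A_s$ and $u=\psi v$, we claim that
$$S_n[u](\omega)-\widehat u(\omega)=O(n^{-s})\quad\text{uniformly for }1\le\omega\le n/2. \tag{4}$$
If $s>1$, the Fourier series of $u$ converges absolutely. The difference is then $\sum_{l\ne0}\widehat u(\omega+ln)$, which gives (4).

If $s=1$, let $u_n$ equal $u(l/n)$ on the interval of length $1/n$ centred at $l/n$. Bounded variation gives $\|u-u_n\|_1=O(1/n)$. Moreover $\widehat{u_n}(\omega)=\tau S_n[u](\omega)$, where $\tau=\sin(\pi\omega/n)/(\pi\omega/n)\ge2/\pi$. Since $\tau^{-1}-1=O(\omega/n)$ and $\widehat u(\omega)=O(1/\omega)$, (4) follows again.

Now define $v_0,\dots,v_N$ by the identity in $z$
$$\sum_j(1+z)^jp_jg_j=\sum_rz^rv_r.$$
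Each $p_jg_j$ is a linear combination of the $v_r$, and $\psi/p_j$ is a test function whenever $\psi$ is. Hence, if all $v_r$ lie in $\mathcal A_s$, so do all $g_j$.

Put $\varepsilon=1/N$, and let $H(\mu)$ be the statement
$$v_r\in\mathcal A_{s_r}\quad\text{for }0\le r\le N,\qquad s_r=\max(1,\mu-\varepsilon r).$$
The statement $H(1)$ is true. We show that $H(\mu)$ implies $H(\mu+\varepsilon)$.

Fix $\psi$. Let $\omega\to+\infty$ and take $n=d\lceil\omega^{1+\varepsilon}\rceil$, where $d\in\{1,\dots,N+1\}$. Multiply (3) by $h\psi(x)\chi(\omega x)$ and sum over $k$. For large $\omega$ this gives
$$\sum_j\chi(\omega h)^j\,S_n\big[\psi(\cdot+jh)P_j(\cdot,h)g_j\big](\omega)=0.$$

Expand $\psi(y+jh)P_j(y,h)$ in powers of $h$, with a uniform remainder $O(h^L)$ for an integer $L\ge\mu+1$. The constant term is $\psi p_j$, and every coefficient is a test function. By $H(\mu)$, all $g_j$ lie in $\mathcal A_{s_N}$, and $s_N\ge\mu-1$. So by (4), each term carrying a positive power of $h$ contributes $O(h\,\omega^{1-\mu})=O(\omega^{-\mu-\varepsilon})$. The remainder obeys the same bound because $g_j$ is bounded. With $z=\chi(\omega h)-1$, we obtain
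$$\sum_rz^rS_n[\psi v_r](\omega)=O(\omega^{-\mu-\varepsilon}).$$

Here $|z|=O(\omega^{-\varepsilon})$. By (4), replacing $S_n[\psi v_r]$ with $\widehat{\psi v_r}$ causes an error $O(\omega^{-\varepsilon r-s_r-\varepsilon s_r})$. This is $O(\omega^{-\mu-\varepsilon})$, since $\varepsilon r+s_r\ge\mu$ and $s_r\ge1$. Therefore
$$\sum_{r=0}^N(\omega^\varepsilon z)^r\,\Big[\omega^{-\varepsilon r}\,\widehat{\psi v_r}(\omega)\Big]=O(\omega^{-\mu-\varepsilon}). \tag{5}$$

The bracketed quantities do not depend on $d$, while $\omega^\varepsilon z\to-2\pi\mathrm i/d$. The $N+1$ instances of (5) thus form a Vandermonde system whose inverse stays bounded. Hence $\widehat{\psi v_r}(\omega)=O(\omega^{-(\mu+\varepsilon-\varepsilon r)})$. Negative frequencies follow by conjugation, and $H(\mu+\varepsilon)$ is proved.

Consequently each $g_j$ lies in every $\mathcal A_s$, so it is $C^\infty$ on $(0,1)$.

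*Step 3: analyticity.* The function $Z$ is now smooth on the convex open set
$$\Omega=\{(x,h):0<x-jh<1\text{ for }0\le j\le N\}.$$
Suppose that $\partial_h^aZ(\cdot,0)\equiv0$ for all $a<r$. Then, locally uniformly in $x$,
$$Z(x,h)=\frac{h^r}{r!}\,\partial_h^rZ(x,0)+O(h^{r+1}).$$
Applying (3) with $k/n\to x$ gives $\partial_h^rZ(x,0)=0$. By induction, all derivatives of $Z$ vanish on $h=0$.

In particular, for $0\le r\le N$,
$$0=\partial_x^{N-r}\partial_h^rZ(x,0)=\sum_j(-j)^rp_j(x)g_j^{(N)}(x)+\cdots,$$
where $0^0=1$ and the omitted terms involve lower derivatives of the $g_j$ with polynomial coefficients. The Vandermonde matrix $[(-j)^r]$ is invertible and $p_j>0$ on $(0,1)$, so we can solve for the $g_j^{(N)}$.

The result is a linear system of differential equations with analytic coefficients on $(0,1)$, and its solutions are analytic. Thus $Z$ is analytic on $\Omega$. Since its Taylor series at $(1/2,0)$ vanishes, $Z\equiv0$ on $\Omega$.

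*Step 4: continuation across zero.* We show, by descending induction on $j$, that the restriction $G_j$ of $g_j$ to $(0,1)$ extends analytically to a neighbourhood of $0$.

Suppose that $G_{j+1},\dots,G_N$ have been extended to $(-\delta,1)$, with $0<\delta<1$. The set of $(x,h)$ for which every $x-ih$ lies in the domain of $G_i$ is convex and open. So the identity $Z=0$, written with the $G_i$, persists there. Fix $0<h<\delta/(N+1)$. For $0<y<h$, taking $x=y+jh$ gives
$$G_j(y)=-\frac1{P_j(y,h)}\sum_{i\ne j}P_i\big(y+(j-i)h,h\big)\,G_i\big(y+(j-i)h\big).$$
For $|y|<h$, the arguments lie in $(0,1)$ when $i<j$ and in $(-\delta,0)$ when $i>j$. Also $P_j(y,h)>0$ there. The right side is therefore the required extension.

*Step 5: conclusion.* For each $1\le i\le N$, equation (1) has the solution $g_{i-1}(x)=-x$, $g_i(x)=1-x$, with all other functions zero. Subtracting multiples of these affine solutions, we may assume that $g_i(0)=0$ for $i\ge1$. Equation (2) with $k=0$ gives $g_0(0)=0$ as well.

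Suppose that $g_i$ vanishes on $[0,1)$ for all $i<j$. Then (2) with $k=j+1$ reduces to $g_j(1/n)=0$ for all large $n$. By Step 4 and the identity theorem, $g_j$ vanishes on $(0,1)$. By induction, all $g_j$ vanish on $[0,1)$. Finally, (2) with $k=n+j$ gives $g_j(1)=0$. The original functions were therefore affine. ∎

**Theorem 1.** *Let $f$ be any two-class index satisfying Conditions 1 and M.*

1. *It satisfies Condition G if and only if $f=c_0+c_1r_{11}+c_2r_{22}+c_3r_{11}r_{22}$ for constants $c_0,\dots,c_3$.*
2. *It satisfies Condition CB if and only if $f=a+b\alpha$ for constants $a$ and $b\ge0$.*

*Proof.* 1) For two classes the accuracies determine $R$. So $f=\Phi(r_{11},r_{22})$, and $\Phi$ is non-decreasing by Lemma 1. For the guesser $(t,1-t)$,
$$\mathbb Ef=\sum_{j=0}^{n_2}\binom{n_2}j(1-t)^jt^{n_2-j}\,B_{n_1}\big[\Phi(\cdot,j/n_2)\big](t).$$
Under Condition G, Lemma 2 shows that $\Phi(\cdot,j/n_2)$ is affine whenever $n_2\ge n_0$. Every rational number in $[0,1]$ has the form $j/n_2$ with such an $n_2$. The same argument applies to the second variable, so $\Phi$ has the stated form. Conversely, for this form, independence of the rows gives $\mathbb Ef=\Phi(t,1-t)$.

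2) The polynomial $\Phi(t,1-t)$ is constant exactly when $c_3=0$ and $c_1=c_2$. Condition M gives $b\ge0$. ∎

## 4. Analysis of the multi-class indices

**Definition 2.** An index is an *OVA index* if it is determined by the numbers $m_{ii},n_i,k_i$ for $1\le i\le C$, that is, by the $C$ one-versus-all tables. It is *rate-averaged* if
$$f(M)=\sum_{i=1}^Cg_i(r_{1i},\dots,r_{Ci})$$
for arbitrary real functions $g_i$.

Besides $\alpha$, the indices of [1, Theorem 3] are GMean $\gamma_C$, AUROC-OVO $\rho_o$ (in the form given by [1, Lemma 2]), AUROC-OVA $\rho_a$ and AURPC-OVA $\kappa_a$:
$$\gamma_C=\Big(\prod_ir_{ii}\Big)^{1/C},\qquad\rho_o=\frac{C\alpha+C-2}{2(C-1)},$$
$$\rho_a=\frac1{2C}\sum_i\Big(1+r_{ii}-\frac{k_i-m_{ii}}{n-n_i}\Big),\qquad\kappa_a=\frac1{2C}\sum_i\Big(\frac{m_{ii}}{k_i}+r_{ii}\Big).$$
All five are OVA indices. So are Cohen's kappa, the Matthews coefficient, and every micro, macro or weighted average of a two-class index.

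Any macro average computed after normalizing the rows is rate-averaged. An example is mAURPC-OVA,
$$\hat\kappa_a=\frac1{2C}\sum_i\Big(\frac{r_{ii}}{\sum_jr_{ji}}+r_{ii}\Big).$$

A *transfer* moves a rational amount between two off-diagonal entries of one row of a rate matrix. Two positive rate matrices with the same diagonal are joined by finitely many transfers through positive matrices. Indeed, one repeatedly moves mass from an entry above its target to one below its target, until one of the two reaches its target.

**Theorem 2.** *An OVA index satisfies Condition 1 on positive matrices if and only if, on those matrices, it is a function of the accuracies alone. For a continuous OVA index, the equivalence holds on all confusion matrices.*

*Proof.* Sufficiency is immediate, as is the case $C=2$. Let $C\ge3$ and assume Condition 1. For distinct $i,j,l$, let $T(a,b,c)$ be the following change of a rate matrix:

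- row $i$ moves $a$ from column $l$ to column $j$;
- row $j$ moves $b$ from column $i$ to column $l$;
- row $l$ moves $c$ from column $j$ to column $i$.

Suppose that $a,b,c>0$ are rational and that $R$ and $R+T(a,b,c)$ are positive. Realize both with class sizes $n_i=K/a$, $n_j=K/b$, $n_l=K/c$, and $K$ for the other classes. Here $K$ is chosen to make all counts integral. Each of the three columns gains and loses $K$ points. So the two confusion matrices have the same diagonal, row sums and column sums, and
$$F(R+T(a,b,c))=F(R). \tag{6}$$

A transfer between positive matrices has the form $R'=R+T(a,0,0)$. For small rational $\delta>0$, the matrix
$$R'+T(\delta,\delta,\delta)=R+T(a+\delta,\delta,\delta)$$
is positive. Two applications of (6) give $F(R')=F(R)$. This proves the first assertion.

Now let $f$, and hence $F$, be continuous. If $R$ and $R'$ have the same diagonal, so do the positive matrices $(1-\delta)R+\delta J/C$ and $(1-\delta)R'+\delta J/C$. Letting $\delta\to0$ gives $F(R)=F(R')$. ∎

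Theorem 2 contains the five verdicts of [1, Theorem 3] on Condition 1. The indices $\gamma_C,\alpha,\rho_o$ are functions of the accuracies. For $C\ge3$, changing one wrong prediction from $i$ to another wrong label $l$ preserves the accuracies. It alters $2C\rho_a$ and $2C\kappa_a$ by
$$\frac1{n-n_i}-\frac1{n-n_l}\qquad\text{and}\qquad\frac{m_{ii}}{k_i(k_i-1)}-\frac{m_{ll}}{k_l(k_l+1)},$$
respectively. Neither expression vanishes identically, so both indices violate Condition 1.

Normalizing the rows always restores Condition 1. The next theorem shows that this repair conflicts with monotonicity.

**Theorem 3.** *Let $C\ge3$, and let $f$ be a rate-averaged index satisfying Condition M. On positive matrices:*

1. *$F(R)=\sum_jH_j(r_{j1},\dots,r_{jC})$ for some functions $H_j$;*
2. *if $C\ge4$, then $f$ is a function of the accuracies alone.*

*Proof.* 1) Fix distinct $i,j,l$. Write $g_i(t;w)$ for the value of $g_i$ on the column with entry $t\in(0,1)$ in row $j$ and entries $w_k\in[0,1]$ in the rows $k\ne j$. Consider the rate matrix whose row $j$ is $t\mathbf e_i+(1-t)\mathbf e_l$ and whose row $k\ne j$ is $w_k\mathbf e_i+(1-w_k)\mathbf e_j$.

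Only columns $i$ and $l$ depend on $t$. By Lemma 1(2), the sum $g_i(t;w)+g_l((1-t)\mathbf e_j)$ does not depend on $t$. Hence $g_i(t;w)-g_i(1/2;w)$ is a function of $t$ alone.

Now replace the off-diagonal entries of column $i$ of a positive matrix by $1/2$, one at a time. This writes $g_i$ as a sum of functions of single entries. Grouping these by rows proves the statement.

2) A transfer in row $j$ between columns $i$ and $l$ changes $F$ by an amount which depends only on these two columns. In the matrices before and after the transfer, move all of $r_{jj}$ to a column outside $\{i,j,l\}$. The difference of the two values of $F$ is unaffected. By Lemma 1(2), it is now zero. ∎

Thus, for $C\ge4$, a rate-averaged index cannot be monotone if it responds to the destination of errors on positive matrices, as precision does. For $\hat\kappa_a$ the failure occurs already with three classes:
$$\hat\kappa_a\begin{pmatrix}0&1&0\\0&1&1\\1&0&0\end{pmatrix}=\frac5{36}<\frac6{36}=\hat\kappa_a\begin{pmatrix}0&1&1\\0&1&1\\1&0&0\end{pmatrix}. \tag{7}$$

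We can now state the main result. A function is *multi-affine* if it is affine in each variable separately.

**Theorem 4.** *Let $f$ satisfy Conditions 1 and M. If $C\ge3$, suppose also that $f$ is (a) a function of the accuracies, (b) a continuous OVA index, or (c) a continuous rate-averaged index.*

1. *$f$ satisfies Condition G if and only if $f=\Phi(r_{11},\dots,r_{CC})$ with $\Phi$ multi-affine. In that case $\mathbb Ef=\Phi(\theta_{11},\dots,\theta_{CC})$ for every classifier and all class sizes.*
2. *$f$ satisfies Condition CB if and only if $f=a+b\alpha$ with $b\ge0$.*
3. *If $f$ is defined and meets the hypotheses for every $C\ge2$, the following are equivalent:*
   - *$f$ satisfies Conditions 2 and CB;*
   - *$f$ satisfies Conditions G and D;*
   - *$f=a+b\alpha$, where $a$ and $b\ge0$ do not depend on $C$.*

*Proof.* 1) If $\Phi$ is multi-affine, independence of the rows gives the formula for $\mathbb Ef$, and hence Condition G. Conversely, assume Condition G. The case $C=2$ is Theorem 1, and Theorem 2 reduces (b) to (a).

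*Case (a).* Write $f=\Phi(r_{11},\dots,r_{CC})$, with $\Phi$ non-decreasing by Lemma 1. Under a guesser $q$,
$$\mathbb Ef=\sum_{l_1,\dots,l_C}\Phi\Big(\frac{l_1}{n_1},\dots,\frac{l_C}{n_C}\Big)\prod_i\binom{n_i}{l_i}q_i^{l_i}(1-q_i)^{n_i-l_i}. \tag{8}$$
For class sizes at least $n_0$, these polynomials agree on the probability simplex. They therefore agree on the whole hyperplane $\sum_iq_i=1$.

Fix $n_2,\dots,n_C\ge n_0$ and arbitrary $q_3,\dots,q_C\in[0,1]$. Put $s=1-\sum_{i\ge3}q_i$, $q_1=t$ and $q_2=s-t$. Then (8) becomes $\sum_{j=0}^{n_2}\pi_j(t)B_{n_1}g_j(t)$, where
$$\pi_j(t)=\binom{n_2}j(s-t)^j(1-s+t)^{n_2-j},$$
$$g_j(x)=\sum_{l_3,\dots,l_C}\Phi\Big(x,\frac j{n_2},\frac{l_3}{n_3},\dots,\frac{l_C}{n_C}\Big)\prod_{i\ge3}\binom{n_i}{l_i}q_i^{l_i}(1-q_i)^{n_i-l_i}.$$
The $\pi_j$ are linearly independent and the $g_j$ are non-decreasing. Lemma 2 gives
$$g_j(x)=(1-x)g_j(0)+xg_j(1).$$

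This holds for all $q_3,\dots,q_C\in[0,1]$, and the products in the definition of $g_j$ are linearly independent functions of these variables. Hence each $\Phi(\cdot,j/n_2,l_3/n_3,\dots,l_C/n_C)$ is affine. The denominators were arbitrary beyond $n_0$, and any class can play the role of the first. So $\Phi$ is multi-affine.

*Case (c).* Let $U=J/C$, and let $R^{(j)}$ be $U$ with its $j$th row replaced by that of $R$. Theorem 3(1) gives
$$F(R)=\sum_jF(R^{(j)})-(C-1)F(U)$$
for positive $R$, and continuity extends this to all $R$. Thus $F$ is a sum of functions $H_j$ of single rows. These are continuous, and they are bounded by Lemma 1(1).

Let $B_\nu H(q)=\mathbb EH(X/\nu)$, where $X$ is multinomial with $\nu$ trials and probabilities $q$. Varying only $n_j$ in Condition G shows that $B_\nu H_j$ is the same polynomial for all $\nu\ge n_0$. By the law of large numbers, $B_\nu H_j(q)\to H_j(q)$ at rational $q$. So $H_j$ is a polynomial in $C-1$ coordinates which is fixed by $B_\nu$.

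By the formula for multinomial factorial moments, $B_\nu$ multiplies the top homogeneous part of a polynomial of degree $d$ by $\nu(\nu-1)\cdots(\nu-d+1)/\nu^d$. This classical eigenvalue [12] is less than $1$ for $d\ge2$. Hence $H_j$ is affine.

By Lemma 1(2), $H_j$ is constant on the relative interior of the face $r_{jj}=0$. It is therefore an affine function of $r_{jj}$ alone, as required.

2) Let Condition CB hold with baseline $c$. By the first part, $\Phi-c$ vanishes on the simplex. So $\Phi(x)-c=(\sum_ix_i-1)Q(x)$ for a polynomial $Q$. As $\Phi$ has degree at most one in each variable, $Q$ is constant. Condition M gives $b\ge0$. Conversely, $\mathbb E\alpha=1/C$ for every guesser.

3) An index $a+b\alpha$ with fixed $a$ and $b\ge0$ satisfies all the listed conditions.

Under Conditions 2 and CB, the second part gives $f=a_C+b_C\alpha$. Its bounds $a_C$ and $a_C+b_C$ do not depend on $C$, so neither do $a_C$ and $b_C$.

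Under Conditions G and D, write $\Phi_C$ for the multi-affine function with $C$ classes. By symmetry, $\Phi_{2C}=\sum_{d=0}^{2C}c_d\sigma_d$, where $\sigma_d$ is the elementary symmetric polynomial of degree $d$. Duplication gives
$$\Phi_C(x)=\sum_dc_d\,\sigma_d(x,x).$$
For $d\ge2$, the polynomial $\sigma_d(x,x)$ is homogeneous of degree $d$ and contains a monomial divisible by $x_1^2$. Since $\Phi_C$ contains no such monomial, $c_d=0$. Thus $f=a_C+b_C\alpha$ for every $C$.

Finally, take two copies of a $C$-class matrix, and $C$ copies of a two-class matrix. Condition D yields $(a_C,b_C)=(a_{2C},b_{2C})=(a_2,b_2)$. ∎

The structural hypothesis for $C\ge3$ cannot simply be deleted.

**Theorem 5.** *For every $C\ge3$ there is an index, polynomial in $R$ and with bounds $0$ and $1$, which satisfies Conditions 1, M and CB but is not a function of the accuracies. For $C\ge4$ it can be chosen invariant under renaming the classes.*

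*Proof.* We take $f=\alpha+\delta W$, where $W$ is one of
$$W_1=r_{33}(r_{11}r_{32}-r_{22}r_{31}),\qquad W_2=\sum_{i,j,k,l\text{ distinct}}r_{kk}(r_{ii}r_{kj}-r_{jj}r_{ki})\,r_{ll}r_{li}.$$
The second choice requires $C\ge4$ and is invariant under renaming. Condition 1 is clear.

Under a guesser, $\mathbb Er_{ii}=q_i$ and $\mathbb E[r_{kk}r_{kj}]=(1-1/n_k)q_kq_j$ for $j\ne k$. Independence of the rows gives $\mathbb EW=0$, so Condition CB holds.

The polynomial $W$ is a signed sum of some number $K$ of monomials. Each is a product, over distinct rows, of factors $r_{ii}$ or $r_{ii}r_{il}$ with $l\ne i$. Adding a point to cell $(i,j)$ moves row $i$ along a segment towards $\mathbf e_j$. Let a prime denote the derivative in the direction $\mathbf e_j-(r_{i1},\dots,r_{iC})$. Then:

- for $j=i$, we have $r_{ii}'=1-r_{ii}$ and $(r_{ii}r_{il})'=(1-2r_{ii})r_{il}$;
- for $j\ne i$, we have $r_{ii}'=-r_{ii}$ and $(r_{ii}r_{il})'=r_{ii}(\mathbf 1_{j=l}-2r_{il})$.

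In both cases $|W'|\le2K|r_{ii}'|$, while $\alpha'=r_{ii}'/C$. With $\delta=1/(4KC)$, the derivative $f'$ has the sign of $r_{ii}'$. This proves Condition M, and Lemma 1(1) gives the bounds $0$ and $1$.

It remains to vary $W$ at fixed accuracies. Let all classes not mentioned be perfectly classified. For $W_1$, give class 3 accuracy $1/2$. Sending its errors to class 2 or to class 1 gives $W_1=1/4$ or $-1/4$, respectively. For $W_2$, give classes 3 and 4 accuracy $1/2$. Sending all their errors to class 1 gives $W_2<0$, while sending them to each other gives $W_2=0$. ∎

## 5. Discussion on the applicability of indices

GMean, ACSA and mAURPC-OVA all satisfy Conditions 1 and 2, but our results separate them. GMean is monotone and not multi-affine. By Theorem 4, its expected value for some guesser depends on the class sizes, however large a minimum class size is imposed. By (7), mAURPC-OVA can rise when a misclassified point is added. ACSA has neither defect.

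If only freedom from Type 1 distortion under sampling is needed, any non-decreasing multi-affine function of the accuracies may be used. For example, $\prod_ir_{ii}$ orders confusion matrices exactly as GMean does, and its expectation is independent of the class sizes. If guessers must also score equally, or if duplicating a task must preserve its score, then ACSA is the only choice within our families, up to scale and shift. In the latter case the classes are taken to be treated symmetrically, as in Condition D.

It matters that the baseline is imposed on finite samples. The function
$$\Phi(x)=\Big(\sum_ix_i-1\Big)\Big(2+\sum_ix_i^2\Big)$$
is non-decreasing on $[0,1]^C$ and vanishes at the population accuracies of every guesser. Yet it is not a function of ACSA. Population-level chance correction, as considered in [4, 9], therefore does not give uniqueness.

## 6. Conclusion and future works

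We extended the Condition 1 analysis of [1] from five indices to all functions of the one-versus-all counts, and we removed the assumption that class-wise rates do not fluctuate. For two classes, Conditions 1, M and CB determine ACSA up to scale and shift. For more classes, they do so within three broad families, but not without restriction.

Two questions remain open. We do not know whether continuity can be removed from cases (b) and (c) of Theorem 4. We also do not know whether invariance under renaming the classes can replace the structural hypothesis when $C=3$. Theorem 5 rules this out for every larger $C$.
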